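# How Much Idle Time Do Ads Need? A Sharp Threshold for Near-Optimal Scheduling of Ads with Unequal Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Ads take time to play, and they do not all take the same time. Darmasubramanian, Pareek, Khan, and Agarwal (2025) studied a model in which each ad leaves behind fatigue that decays as $\delta^t$. They schedule $n+1$ instantaneous ads with exponentially small error. They also handle ads of one common length, under assumptions that include a horizon longer than $n\log_{1/\delta}2$.

We determine how far this extension can go. Fix $\delta\in(0,1)$ and a range of lengths $[s_-,s_+]$ with $s_-<s_+\le\infty$, and let fatigue decay from the end of each ad. The worst-case complexity of near-optimal scheduling changes sharply when the idle time per gap crosses
$$\theta=\log_{1/\delta}\frac{1+\delta^{s_-}}{1+\delta^{s_+}}.$$
For unrestricted lengths, $\theta$ is exactly $\log_{1/\delta}2$.

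Suppose the total idle time is at least $(n-D)\theta$. Our main result is that, under the Exponential Time Hypothesis, inverse-polynomial additive error in the total fatigue cannot be achieved in time $2^{o(D)}$ times a polynomial. It cannot be achieved in polynomial time for any bound $D=\omega(\log n)$. We give a matching algorithm with running time $2^{O(D)}$ times a polynomial. Exponentially small error is achievable in polynomial time when $D=O(\log n/\log\log n)$.

## 1 Introduction

An advertiser rarely holds an inventory of identical ads. Different durations appear together in settings such as:

- A video stream that mixes short bumpers with full commercials.
- A podcast that carries both recorded spots and long host-read messages.

The scheduler must then choose the order of the ads as well as their timing.

Darmasubramanian, Pareek, Khan, and Agarwal [DPKA25] proposed a model of user interest based on mere exposure, hedonic adaptation, and operant conditioning. Once the number of ads is fixed, only the last effect depends on the schedule. For instantaneous ads, the task is to minimize $\sum_{j<i}\delta^{t_i-t_j}$ over $t_0\le\dots\le t_n$ in $[0,T]$, and they solve it with exponentially small error.

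Section 6.1 of their paper treats ads of a common length. It assumes that $T>n\log_{1/\delta}2$ and that the second ad of the computed schedule does not overlap the first. This leaves two questions.

**Question 1.1.** *Can exponentially small error still be achieved efficiently when the ads have different lengths?*

We answer Question 1.1 affirmatively when the *idle* time is at least $n\log_{1/\delta}2$, that is, one half-life of fatigue per gap. In this case an explicit order is optimal for arbitrary lengths, and one binary search gives the timing (Theorem 3.1).

In [DPKA25], the half-life condition has no bearing on tractability, since instantaneous ads are easy to schedule on both sides of it. One might therefore hope to drop it.

**Question 1.2.** *How much idle time does efficient near-optimal scheduling really require?*

The constant $\log_{1/\delta}2$ cannot be lowered at all unless P = NP. More generally, each fixed nondegenerate range of lengths has its own threshold $\theta$. Let $D$ be the shortfall of the idle time below $n\theta$, in units of $\theta$. Under the Exponential Time Hypothesis (ETH), the cost of inverse-polynomial additive error is $2^{\Theta(D)}$, up to polynomial factors (Theorems 3.2 and 3.3). The lower bound applies even to ranges in which all lengths agree to within one percent.

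The proofs rest on four observations. (1) After idle time is given a price, the loss splits into one term per ad. (2) Each ad then has a *radius*, which may be negative, and the ideal gap between two neighbors is the sum of their radii. (3) For small $D$, all but $O(D+1)$ ads can be ordered so that their ideal gaps are nonnegative. (4) Just below the threshold, a long ad sticks to both of its neighbors, and choosing these neighbors encodes three-dimensional matching.

### 1.1 Related Work

**Ad scheduling.** The closest work is [DPKA25], which builds on the behavioral models of [CHRH22]. We use their loss for equal lengths, with each ad's own length in place of the common one. Their Lemma 4.8 balances the influence of earlier and later ads, and our pressure conditions in Section 5.1 extend that balance to ads that touch. Describing past exposure by one decaying stock goes back to [NA62].

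**Scheduling with heating and cooling.** Chrobak, Dürr, Hurand, and Robert [CDHR08] proved strong NP-hardness for unit jobs with different heat contributions, exponential cooling, and a temperature cap. We borrow their device of hiding a numerical matching instance in small perturbations of jobs grouped in threes. Our problem has no cap, so the grouping must come from the objective. Hardness of three-dimensional assignment with product costs is due to [BRW96]. Kawase, Makino, and Seimi [KMS16] order monotone affine maps to optimize the final value of their composition, whereas our loss sums all the intermediate values.

**Sequencing and exact algorithms.** Alternating large and small items is a classical idea [Sup57], as is dynamic programming over subsets [HK62]. Our parameter $D$ is a "distance from triviality" in the sense of [GHN04]. ETH lower bounds in terms of the number of jobs are known for many scheduling problems [JLL16]. Here the exponent is $D$, which can be far smaller than the number of ads.

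### 1.2 Organization

Section 2 defines the problem, and Section 3 states the algorithms and theorems. Section 4 analyzes the case of one half-life per gap, and Section 5 treats the general case. Section 6 proves the lower bound. We discuss implications in Section 7 and limitations in Section 8.

## 2 Problem Description

Fix rational constants $\delta\in(0,1)$ and $0\le s_-<s_+$, where $s_+=\infty$ is also allowed. Hidden constants may depend on these three parameters.

An instance $I$ consists of a rational horizon $T$ and $n+1\ge4$ ads with rational lengths in $[s_-,s_+]$. Their total length is at most $T$. A *schedule* places all the ads in $[0,T]$ without overlap. If the ad in position $i\in\{0,\dots,n\}$ has length $s_i$ and starts at $t_i$, the loss is
$$L=\sum_{j<i}\delta^{\,t_i-t_j-s_j}.$$
For equal lengths this is the loss $L_s$ of [DPKA25]. Their exposure reward depends only on the number of ads, so maximizing reward means minimizing $L$. A schedule is *$\epsilon$-optimal* if its loss is within an additive $\epsilon$ of the minimum.

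The *idle time* is $F=T-\sum_i s_i$. We define the threshold $\theta$ and the *deficit* $D$ by
$$\alpha=\delta^{s_-},\qquad \beta=\delta^{s_+},\qquad \theta=\log_{1/\delta}\frac{1+\alpha}{1+\beta},\qquad D=\max\{0,\lceil n-F/\theta\rceil\}.$$
Thus $0\le\beta<\alpha\le1$ and $F\ge(n-D)\theta$.

In the algorithms and proofs we rescale time so that $\delta=1/e$. Write $y_i=e^{-s_i}$, and let $g_i=t_i-t_{i-1}-s_{i-1}$ be the $i$-th gap. The constraints are $g_i\ge0$ and $\sum_{i=1}^n g_i\le F$, and
$$L=\sum_{j<i}e^{-(g_{j+1}+\dots+g_i)}\,y_{j+1}\cdots y_{i-1}.\tag{1}$$
Hence $L$ is convex in the gaps and is unchanged when the schedule is mirrored. For nonnegative gaps and lengths, it is $n^2$-Lipschitz in the sum of their absolute changes.

Give the ads *ranks* $0,\dots,n$ from longest to shortest, breaking ties arbitrarily. A subscript $(j)$ refers to rank $j$.

**Lemma 2.1.** *Some optimal schedule has ranks $0$ and $1$ in the two end positions.*

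*Proof.* Expression (1) does not involve $y_0$ or $y_n$, and it is nondecreasing in the other $y_i$. So swapping an end ad with an interior ad that is at least as long, while keeping the gaps, does not increase $L$. ∎

We consider only such orders. We call the two end ads *walls* and set $y_0=y_n=0$, which leaves (1) unchanged.

## 3 Near-Optimal Algorithms and Their Limit

Let $\mathrm{Zig}(i,j)=(i,j,i+1,j-1,\dots)$ list the ranks from $i$ to $j$, each once. It is empty if $i>j$. Neighboring ranks in this list sum to at least $i+j$. For a parameter $\mu>0$, define the *radius*
$$h(y)=\ln\frac{\mu+\sqrt{\mu^2+4y}}2,\qquad h_i=h(y_i).\tag{2}$$

> **Algorithm 1: Schedule for $F\ge n\ln 2$**
> 1. Use the order $(0,\ n,\ \mathrm{Zig}(2,n-2),\ n-1,\ 1)$.
> 2. Solve $2\sum_{i=1}^n h_i=F$ for $\mu$, by binary search over $\ln\mu\in[-1,F/(2n)]$.
> 3. Return the gaps $g_i=h_{i-1}+h_i$.

**Theorem 3.1.** *Let the lengths be arbitrary and let $F\ge n\log_{1/\delta}2$. With the exact root $\mu$, Algorithm 1 gives an optimal schedule. After $R$ rounds of binary search, each using $O(n)$ evaluations of (2), we obtain its start times to within $O(n(1+F)2^{-R})$.*

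For the general case, let $q$ be the least positive integer with $e^{q\theta/4}>2/\theta$, and put
$$\rho=\sqrt{\frac{1+4\beta}{1+4\alpha}}<1,\qquad k=D+1,\qquad J=2q(k+1).$$
The next algorithm tests the condition
$$D+J<n\cdot\min\{(1-\rho)/2,\ \theta/8\}.\tag{3}$$

> **Algorithm 2: Schedule for any deficit**
> 1. If (3) holds, let the *kernel* consist of ranks $2,\dots,k$ and the $J$ shortest ads, and let the *bulk* be $\mathrm{Zig}(k+1,n-J)$.
> 2. Otherwise, let the kernel consist of all ads except the walls, and let the bulk be empty.
> 3. Optimize over the orders that contain the bulk as one consecutive list (Section 5.3).

**Theorem 3.2.** *For fixed $\delta,s_-,s_+$ and any $\epsilon\in(0,1)$, an $\epsilon$-optimal schedule can be found in each of the following times:*

1. $2^{O(D\log(D+2))}\cdot\mathrm{poly}(|I|,\log(1/\epsilon))$;
2. $2^{O(D)}\cdot\mathrm{poly}(|I|,1/\epsilon)$.

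Our main theorem shows that neither the threshold nor the exponent $O(D)$ can be improved.

**Theorem 3.3.** *Fix any $\delta$ and $s_-<s_+$ as in Section 2, and consider the task of finding an $n^{-28}$-optimal schedule.*

1. *For every fixed $\xi>0$, the task is strongly NP-hard on instances with $D\le n^\xi$.*
2. *Under ETH, it cannot be done in time $2^{o(D)}\mathrm{poly}(|I|)$.*
3. *Under ETH, for every function $\Delta(n)=\omega(\log n)$, it cannot be done in polynomial time on instances with $D\le\Delta(n)$.*

## 4 Analysis of Our Algorithm for $F\ge n\log_{1/\delta}2$

The analysis has three parts. We first split the loss into one term per ad. We then show that most pairs of ads can be neighbors at no extra cost. These two parts hold for every range of lengths and are reused later. Finally, we deduce Theorem 3.1.

### 4.1 Decoupling the Loss

Define the *fatigue* at the start of each ad by
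$$\ell_0=0,\qquad \ell_i=e^{-g_i}(1+y_{i-1}\ell_{i-1}).\tag{4}$$
By (1), $L=\sum_i\ell_i$. Equation (4) is a bijection between real gap vectors and positive vectors $(\ell_1,\dots,\ell_n)$. The condition $g_i\ge0$ becomes $\ell_i\le1+y_{i-1}\ell_{i-1}$.

Fix a *price* $\lambda>0$ for idle time, and put $\mu=\lambda^{-1/2}$. Let
$$f_y(\ell)=\ell+\lambda\ln(y+1/\ell),\qquad\text{so that}\qquad f_y'(\ell)=1-\frac{\lambda}{\ell(1+y\ell)}.$$
This function is strictly convex and tends to infinity at $0$ and $\infty$. Its minimizer $r=r(y)$ satisfies $r(1+yr)=\lambda$. In terms of the radius (2),
$$r=\sqrt\lambda\,e^{-h},\qquad 1+yr=\sqrt\lambda\,e^{h},\qquad e^h-ye^{-h}=\mu.\tag{5}$$
The radius increases with $y$. For $y\in[0,1]$ it satisfies
$$\ln\mu\le h\le\ln(1+\mu),\qquad \partial h/\partial\mu=(\mu^2+4y)^{-1/2}.\tag{6}$$

Write $r_i=r(y_i)$. We call $\phi_y(\ell)=f_y(\ell)-f_y(r(y))\ge0$ the *excess* of an ad. Let $\Phi=\sum_{i=1}^nf_{y_i}(r_i)$, which does not depend on the order.

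**Lemma 4.1.** *For every order and all real gaps,*
$$\sum_{i=1}^n g_i=\sum_{i=1}^n\ln(y_i+1/\ell_i),\qquad L+\lambda\sum_{i=1}^n g_i=\Phi+\sum_{i=1}^n\phi_{y_i}(\ell_i).$$
*All excesses vanish exactly when $g_i=h_{i-1}+h_i$ for every $i$.*

*Proof.* Sum $g_i=\ln(1+y_{i-1}\ell_{i-1})-\ln\ell_i$ and shift the index, using $y_0=y_n=0$. This gives the first identity, and the second follows. For the last claim, substitute $\ell_i=r_i$ and use (5). ∎

### 4.2 Which Ads Can Be Neighbors

The threshold comes from the following computation. Substituting into (5) shows that
$$\text{at }\ \mu^*=\frac{1-\alpha\beta}{\sqrt{(1+\alpha)(1+\beta)}}\ \text{ we have }\ h(\alpha)=\frac\theta2\ \text{ and }\ h(\beta)=-\frac\theta2.\tag{7}$$
At this price, the ideal gap between two ads of minimum length is $\theta$. The ideal gap between ads of minimum and maximum length is zero.

Write $h^+=\max\{h,0\}$. Call $\lambda$ *admissible* if $2\sum_{j=1}^nh_{(j)}^+\ge F$.

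**Lemma 4.2.** *Let $\lambda$ be admissible, and let $N\ge0$ satisfy $D+N<(1-\rho)n/2$. If $D<j\le j'\le n$, $j+j'\ge n-N$, and $y_{(j)}\ge\beta$, then $h_{(j)}+h_{(j')}\ge0$.*

*Proof.* Suppose the sum is negative. Then $h(\beta)\le h_{(j)}<0$, so $\mu<1$ by (6). Since $F>0$, admissibility gives $h(\alpha)>0$.

Put $U=\min\{h(\alpha),-h(\beta)\}>0$. Ranks up to $j$ have negative radius, and ranks up to $j'$ have radius at most $U$. Therefore
$$F\le2(j'-j)U+2(n-j')h(\alpha).\tag{8}$$

We claim that some $x\in[0,\theta/2]$ satisfies
$$U\le\theta/2-x,\qquad h(\alpha)\le\theta/2+\rho x.$$
If $\mu\le\mu^*$, take $x=0$. Otherwise take $x=h(\beta)+\theta/2$. By (6), $\partial_\mu h(\alpha)\le\rho\,\partial_\mu h(\beta)$ for $\mu\le1$. Integrating from $\mu^*$ and using (7) proves the claim.

After substituting these bounds, the right side of (8) is affine in $x$, so it is largest at $x=0$ or $x=\theta/2$. Since $n-j'\le(n+N)/2$,
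$$F/\theta\le\max\{n-j,\ (1+\rho)(n-j')\}\le\max\Big\{n-j,\ \tfrac{1+\rho}2\,n+N\Big\}<n-D.$$
This contradicts the definition of $D$. ∎

### 4.3 Proof of Theorem 3.1

Take $\alpha=1$ and $\beta=0$, so that $\theta=\ln2$ and $D=0$. By (6), the equation $2\sum_{i=1}^n h_i=F$ has a unique root. It satisfies $\ln\mu\le F/(2n)$ and $\mu\ge\sqrt2-1>1/e$, and the corresponding price is admissible.

Rank $0$ has the same radius as rank $1$, so we may count it as rank $1$. Neighboring ranks in Algorithm 1 then sum to at least $n$. By Lemma 4.2 with $N=0$, all the gaps are nonnegative, and they sum to $F$. By Lemma 4.1, this schedule has loss $\Phi-\lambda F$, and no feasible schedule has smaller loss.

Each radius is increasing and $1$-Lipschitz in $\ln\mu$. The upper end of the search interval therefore overestimates each gap by at most $2(1+F)2^{-R}$. Scaling these gaps down to total $F$ gives the stated accuracy. ∎

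## 5 Analysis for General Deficit

Some ideal gaps may now be negative, so some ads must touch. We proceed in three steps.

1. We study the least total excess of a list of ads.
2. We show that the bulk can be kept in zigzag order.
3. We optimize over the kernel.

### 5.1 The Excess of a Word

A *word* is a list $w=(y_1,\dots,y_m)$ of letters in $[0,1]$. Define
$$X(w)=\min\Big\{\sum_{i=1}^m\phi_{y_i}(\ell_i)\ :\ \ell_i>0,\ \ \ell_{i+1}\le1+y_i\ell_i\ \text{ for } i<m\Big\}.$$
The objective is strictly convex and coercive, and the constraints are linear. So the minimizer is unique and depends continuously on $\lambda$.

A full order $\pi$ is a word that begins and ends with $0$. Its first variable is unconstrained, so Lemma 4.1 gives
$$\min_{g\ge0}\Big(L+\lambda\sum_i g_i\Big)=\Phi+X(\pi).\tag{9}$$

There is also a symmetric description of $X(w)$. Add a wall on each side of $w$. Require the inner gaps to be nonnegative, but let the two outer gaps be arbitrary reals. By Lemma 4.1,
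$$X(w)=\min_g\Big(L+\lambda\sum_i g_i\Big)-\sum_{i=1}^{m+1}f_{y_i}(r_i).\tag{10}$$

Let $\ell_i'$ be the fatigue of ad $i$ in the mirrored schedule. Call $P_i=-\partial L/\partial g_i$ the *pressure* in gap $i$. It is the sum of the terms of (1) that span this gap, so
$$P_i=e^{-g_i}(1+y_{i-1}\ell_{i-1})(1+y_i\ell_i').$$
In particular,
$$P_i=\ell_i+y_i\ell_i\ell_i',\qquad P_{i+1}=\ell_i'+y_i\ell_i\ell_i'.\tag{11}$$
At the minimizer, every $P_i\le\lambda$. Equality holds unless gap $i$ is an inner gap of size zero.

**Lemma 5.1.**

- (a) *$X$ is unchanged by reversing the word.*
- (b) *$X(ww')\ge X(w)+X(w')$. Equality holds if the minimizer for $ww'$ has a positive gap between $w$ and $w'$.*
- (c) *Increasing a positive letter does not increase $X$.*
- (d) *At the minimizer, every inner gap satisfies $g_i\le h_{i-1}^++h_i^+$.*

*Proof.* Part (a) follows from (10).

For (b), drop the constraint joining the two words. Dropping a slack constraint does not change the value of a convex program.

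For (c), $L$ is affine in $y_i$ with slope $\ell_i\ell_i'$. So the minimum in (10) is concave in $y_i$, and its derivative is $\ell_i\ell_i'$, evaluated at the minimizer, almost everywhere. The derivative of $f_y(r(y))$ in $y$ is $\lambda/(y+1/r)=r^2$. Averaging the equations (11) gives
$$\sqrt{\ell_i\ell_i'}+y_i\ell_i\ell_i'\le\lambda=r_i+y_ir_i^2.$$
Hence $\partial X/\partial y_i=\ell_i\ell_i'-r_i^2\le0$ almost everywhere. Integrating proves (c).

For (d), suppose $g_i>0$. Then $P_i=\lambda\ge P_{i+1}$, so $\ell_i\ge\ell_i'$. It follows that $\ell_i'(1+y_i\ell_i')\le\lambda$, that is, $\ell_i'\le r_i$. Symmetrically, $\ell_{i-1}\le r_{i-1}$. By (5), $\lambda=P_i\le\lambda e^{h_{i-1}+h_i-g_i}$. ∎

Call a letter *short* if its radius is at least $\theta/8$. A constant number of short letters separates a word into independent pieces.

**Lemma 5.2.** *Suppose $\sqrt\lambda\le2/\theta$. If $w$ ends with $q$ short letters and $w'$ begins with $q$ short letters, then $X(ww')=X(w)+X(w')$.*

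*Proof.* Let $i$ be the last position of $w$. By Lemma 5.1(b), it suffices to rule out $g_{i+1}=0$ at the minimizer. If $g_{i+1}=0$, then $\ell_{i+1}\ell_i'=P_{i+1}\le\lambda$. By symmetry, assume $\ell_{i+1}\le\ell_i'$. The following property then holds for $j=i$:
$$g_{j+1}=0\quad\text{and}\quad\ell_{j+1}\le\min\{\ell_j',\sqrt\lambda\}.\tag{12}$$

Suppose (12) holds and $y_j$ is short. Then $1+y_j\ell_j\le\sqrt\lambda<1+y_jr_j$, so $\ell_j<r_j$. Hence
$$\ell_{j+1}/\ell_j=y_j+1/\ell_j>e^{2h_j}\ge e^{\theta/4}.$$
In particular $\ell_j<\ell_j'$. By (11), $P_j<P_{j+1}\le\lambda$, so gap $j$ is an inner gap of size zero. Moreover, $\ell'_{j-1}=1+y_j\ell_j'\ge\ell_{j+1}>\ell_j$. Thus (12) holds for $j-1$.

After $q$ steps we reach a zero gap followed by fatigue at most $e^{-q\theta/4}\sqrt\lambda<1$. But (4) shows that the fatigue after a zero gap is at least $1$. ∎

### 5.2 Fixing the Order of the Bulk

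Assume (3), so that $F\ge n\theta/2$. By (6) and continuity, there is a price $\bar\lambda$ at which $2\sum_{j=1}^nh_{(j)}^+=F$.

**Lemma 5.3.** *Every $\lambda\le\bar\lambda$ is admissible, satisfies $\sqrt\lambda\le2/\theta$, and makes the $J$ shortest ads short. For every order, some $\lambda\le\bar\lambda$ makes the minimizer of (9) have total gap exactly $F$.*

*Proof.* Radii decrease with $\lambda$, so it suffices to check the first sentence at $\bar\lambda$. There $h(\alpha)\ge F/(2n)\ge\theta/4$, and (5) gives $\mu\ge2\sinh h(\alpha)\ge\theta/2$.

Suppose one of the $J$ shortest ads had radius below $\theta/8$. By (6), $\mu\le2^{1/8}$, so every radius is below $1$. Then $F\le n\theta/4+2J<n\theta/2$, a contradiction.

At $\bar\lambda$, the total gap is at most $F$ by Lemma 5.1(d). It tends to infinity as $\lambda\to0$, because $e^{-g_i}\le P_i\le\lambda$. Continuity gives the second sentence. ∎

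**Theorem 5.4.** *If (3) holds, some optimal order contains the bulk as one consecutive list.*

*Proof.* Let $\pi$ be an optimal order, and call ranks $0,\dots,k$ *long*. Mark every position within distance $q$ of a long ad. The number $m$ of marked ads that are not long is at most $2qk$.

By (3), some position is unmarked. So the maximal marked intervals give words $I_1,\dots,I_p$ with $p\ge2$, where $I_1$ and $I_p$ contain the walls. At each end other than a wall, an interval has $q$ consecutive ads that are not long.

Replace the $m$ marked non-long ads by the $m$ shortest ads of the instance, preserving their relative ranks. No letter decreases. Call the resulting words $I_1',\dots,I_p'$.

At least $2q$ of the $J$ shortest ads remain unused. Place $q$ of them before the bulk and the others after it, and call this word $Z$. Consider the order
$$\pi'=I_1'\,Z\,I_2'\cdots I_p'.$$

Choose $\lambda\le\bar\lambda$ for $\pi'$ as in Lemma 5.3. Neighboring ranks in $Z$ exceed $k$ and sum to at least $n-J$. Lemma 4.2 with $N=J$ shows that their ideal gaps are nonnegative, so $X(Z)=0$. Each junction in $\pi'$ has $q$ short letters on both sides. By Lemma 5.2 and Lemma 5.1(b, c),
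$$X(\pi')=\sum_jX(I_j')\le\sum_jX(I_j)\le X(\pi).$$
By (9), $\pi'$ has a feasible timing with loss $\Phi+X(\pi')-\lambda F$. Every feasible timing of $\pi$ has loss at least $\Phi+X(\pi)-\lambda F$. So $\pi'$ is optimal. ∎

### 5.3 Proof of Theorem 3.2

The kernel has $O(D+1)$ ads, because $n=O(D+1)$ whenever (3) fails.

For part 1, enumerate the orders of the kernel, treating the bulk as one more item. For each order, minimize the convex Lipschitz function (1) over the simplex of gaps by the ellipsoid method [GLS88].

For part 2, let $\zeta=\epsilon/(2n^2)$. Give positions $1,\dots,n$ *labels* $\hat\ell_i\le n+1$ that are positive multiples of $\zeta$, and set $\hat\ell_0=0$. The labels define gaps
$$\hat g_i=\max\Big\{0,\ \ln\frac{1+y_{i-1}\hat\ell_{i-1}}{\hat\ell_i}\Big\}.$$
By induction, the fatigue under these gaps is at most $\hat\ell_i$. So the loss is at most the sum of the labels.

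Conversely, start from optimal gaps $g_i$, and define $\hat\ell_i$ by rounding $e^{-g_i}(1+y_{i-1}\hat\ell_{i-1})$ up. Then $\hat g_i\le g_i$ and $\hat\ell_i\le\ell_i+i\zeta$. The labels therefore sum to at most the optimum plus $\epsilon/2$.

We minimize the total gap by dynamic programming over prefixes. A state records the set of kernel ads used, the number of bulk ads used, the last ad, its label, and the sum of the labels. There are $2^{O(D)}\mathrm{poly}(n,1/\epsilon)$ states. We return a complete schedule with the least label sum among those with total gap at most $F$.

In finite precision, we allow the total gap to exceed $F$ by at most $\zeta$ and then shrink the gaps. This adds at most $n^2\zeta=\epsilon/2$ to the loss. ∎

## 6 A Matching Lower Bound

The proof of Theorem 3.3 has four parts.

1. We set up a hard problem about pairing numbers.
2. We encode it in the lengths of ads, at a price close to the critical price (7).
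3. We turn a valid pairing into a schedule of small loss.
4. We recover a valid pairing from any schedule of nearly that loss.

### 6.1 A Pairing Problem

In PAIR-SUM, we are given *numbers* $x_1,\dots,x_{2m}$ and *targets* $z_1,\dots,z_m$, all integers in $[0,W]$. A *pairing* assigns two numbers to each target and uses each number once. It is *valid* if each target is the sum of its two numbers.

We reduce from three-dimensional matching (3DM), which is NP-complete [GJ79]. There is a linear-size reduction from 3-SAT to 3DM [Kus20]. For example, take three copies of the variable and clause gadgets of [GJ79] with the classes rotated. In place of garbage collection, add one triple through the three copies of each literal element. By sparsification [IPZ01], ETH then gives a constant $c_0>0$ such that 3DM with $M$ triples cannot be solved in time $O(2^{c_0M})$.

The next lemma uses the "actual and dummy copies" device of [GJ79], while keeping the number of items linear.

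**Lemma 6.1.** *3DM with $M$ triples reduces in polynomial time to PAIR-SUM with $m=3M$ and $W=O(M^6)$.*

*Proof.* We may assume that every element lies in a triple. Label the triples, and the elements of each class, by distinct integers in $[1,M]$. We first build an instance over $\mathbb Z^6$.

An element $e$ lying in $d$ triples contributes $d$ numbers, called its copies. One copy has bit $b=1$ and the others have $b=0$. According to the class of $e$, a copy is
$$(1,e,0,0,0,b),\qquad(2,0,e,0,0,b),\qquad\text{or}\qquad(100,0,0,e,0,-2b).$$
A triple $t=(e_1,e_2,e_3)$ contributes the three numbers
$$N_t^b=(10,0,0,0,t,2b)\ \ (b=0,1),\qquad N_t=(-7,e_1,e_2,0,-t,0),$$
and the three targets
$$Z_t^b=(3,e_1,e_2,0,0,2b)\ \ (b=0,1),\qquad Y_t=(110,0,0,e_3,t,0).$$

In a valid pairing, the first coordinates can only combine as $1+2$, $10-7$, or $10+100$. So $Y_t$ receives $N_t^{b_t}$ and a copy of $e_3$ with bit $b_t$, for some $b_t$. Then $N_t$ must be paired with $N_t^{1-b_t}$, and their sum is $Z_t^{1-b_t}$. The remaining targets form the multiset $\{Z_t^{b_t}\}$, and each receives copies of its $e_1$ and $e_2$ with bit $b_t$. Every element has exactly one copy with bit $1$, so $\{t:b_t=1\}$ is a perfect matching.

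Conversely, the indicator bits of a perfect matching give a valid pairing by the same rules.

Finally, read the vectors as integers in base $4(M+110)$. This base is large enough that $x+x'=z$ holds for the integers exactly when it holds for the vectors. Add a common offset to the numbers, and twice that offset to the targets, to make everything nonnegative. ∎

### 6.2 Constructing the Ads

Take a PAIR-SUM instance and any $n\ge\max\{4m,W,n_0\}$, where $n_0$ is a sufficiently large constant. Put
$$\beta'=\beta+\frac1n,\qquad H=\frac12\ln\frac{1+\alpha}{1+\beta'},\qquad\sigma=n^{-3},\qquad v=n^{-10}.$$
Fix the price given by (7) with $\beta'$ in place of $\beta$. Then
$$h(\alpha)=H=-h(\beta'),\qquad r(\alpha)=\frac{1+\beta'}{1-\alpha\beta'},\qquad r(\beta')=1+\alpha r(\alpha).$$
The quantities $\lambda$, $H$, $r(y)$, and $dh/dy$ are all $\Theta(1)$, uniformly for $y\in[0,1]$.

**Local expansion.** Write $\ell_i=r_i(1+d_i)$, and define
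$$c_i=\frac{y_ir_i}{1+y_ir_i},\qquad \kappa_i=r_i(1+c_i)=\lambda(1-c_i^2).$$
For $|d_i|\le1/2$, direct calculation gives
$$\phi_{y_i}(\ell_i)=\tfrac12\kappa_id_i^2+O(|d_i|^3),\tag{13}$$
$$g_i=h_{i-1}+h_i+\ln(1+c_{i-1}d_{i-1})-\ln(1+d_i),\tag{14}$$
$$\ln(y_i+1/\ell_i)=2h_i-(1-c_i)d_i+O(d_i^2).\tag{15}$$

Let $c,\kappa$ be the values of these coefficients at $\alpha$, and let $\bar c,\bar\kappa$ be their values at $\beta'$. Define
$$A_1=\frac{c^2}{\kappa}+\frac1{\bar\kappa}=\frac{\bar c^2}{\bar\kappa}+\frac1\kappa,\qquad A_2=\frac{\bar c}{\bar\kappa},\qquad\eta=\frac{A_2}{A_1+A_2}.$$
The two expressions for $A_1$ agree because $(1-c^2)/\kappa=(1-\bar c^2)/\bar\kappa=1/\lambda$. The quantities $c$, $\kappa$, $\bar\kappa$, $A_1$, and $A_1-A_2$ are $\Theta(1)$, and $A_2=\Omega(1/n)$.

**The ads.** Let $S_j=1+\alpha+\dots+\alpha^{j-1}$. Let $a$ be the largest index with $S_a\le(1+\beta)/(1-\alpha\beta)$. This is a positive constant, and it is finite because $\beta<\alpha$. For large $n$,
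$$S_a+1/n\le r(\alpha)\le S_{a+1}-\Omega(1).\tag{16}$$

Create two ads of length $\ln(1/\beta')$, which will be the walls. Specify the other $n-1$ ads by their radii.

| Type | How many | Radius |
|---|---|---|
| guard | $2a$ | $H$ |
| number ad for $x_i$ | $2m$ | $H-v(1+\sigma x_i)$ |
| target ad for $z_j$ | $m$ | $-H+v\sigma\eta z_j$ |
| filler | the rest (at least three) | $H-2v$ |

These ads have letters in $[\beta',\alpha]$, so their lengths are allowed and none is longer than a wall. Each letter is within $O(v)$ of $\alpha$ or $\beta'$. Replacing $(c_i,\kappa_i)$ by $(c,\kappa)$ or $(\bar c,\bar\kappa)$ therefore changes these coefficients by $O(v)$. We make this replacement below and include its effect in the error terms.

**The cost of a triple.** The *overlap* of two neighbors is minus the sum of their radii. Suppose a target ad has overlaps $u$ and $u'$ with its left and right neighbors. Define multipliers and a cost by
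$$p=\frac{A_1u+A_2u'}{A_1^2-A_2^2},\qquad p'=\frac{A_2u+A_1u'}{A_1^2-A_2^2},$$
$$Q(u,u')=\frac{pu+p'u'}2=\frac{A_1(u^2+u'^2)+2A_2uu'}{2(A_1^2-A_2^2)}.$$
The three values
$$d_-=cp/\kappa,\qquad d_\circ=(\bar cp'-p)/\bar\kappa,\qquad d_+=-p'/\kappa$$
then satisfy
$$cd_--d_\circ=u,\qquad\bar cd_\circ-d_+=u',\qquad\tfrac12\big(\kappa d_-^2+\bar\kappa d_\circ^2+\kappa d_+^2\big)=Q(u,u').\tag{17}$$

If target $z$ lies between numbers $x$ and $x'$, then $u=v(1+\sigma x-\sigma\eta z)$, and similarly for $u'$. By the choice of $\eta$, the mixed terms in $A_1(u^2+u'^2)+2A_2uu'$ are
$$2A_2v^2\sigma^2(xx'-xz-x'z).$$
These are also the mixed terms of $A_2v^2\sigma^2(x+x'-z)^2$. All other terms involve at most one of $x,x',z$, and they treat $x$ and $x'$ alike. Hence, for every pairing,
$$\sum_{\text{targets}}Q=Q_0+\Gamma\sum_{\text{targets}}(x+x'-z)^2,\qquad\Gamma=\frac{A_2v^2\sigma^2}{2(A_1^2-A_2^2)},\tag{18}$$
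where $Q_0$ does not depend on the pairing.

Since $\sigma W\le n^{-2}$, these overlaps are $v(1+O(n^{-2}))$. We record the estimates
$$\Omega(n^{-7}v^2)\le\Gamma\le O(n^{-6}v^2),\qquad Q_0=mQ(v,v)+O(v^2/n),\qquad n^2v^3=o(\Gamma).\tag{19}$$

**The horizon.** Let
$$K=\frac{1-c\bar c}{\lambda(1+c)(1+\bar c)(A_1-A_2)}=O(1).$$
Choose $T$ so that the idle time is
$$F=\ln\frac{S_{a+1}^2}{\lambda}+2\sum h+Kv\Big(2m+\sigma\sum_ix_i-2\sigma\eta\sum_jz_j\Big),\tag{20}$$
where $\sum h$ runs over the number ads, target ads, and fillers. Since $2H\ge\theta-1/n$, we have $F\ge n\theta-O(m)$. So $D=O(m)$, however large $n$ is.

Finally, put
$$E=\sum_{j=1}^a\phi_\alpha(S_j),\qquad L^*=\Phi-\lambda F+2E+Q_0.$$

The guards keep the walls from interfering with the triples. Let $G$ be the word consisting of $a$ guards.

**Lemma 6.2.** *For words formed from the ads above, the following hold, as do their mirror images.*

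- (a) *$X(0,y_1,\dots,y_a)\ge E$. The bound improves to $E+\Omega(v/n)$ unless all $a$ ads are guards.*
- (b) *If $y$ is a target ad, then $X(0,G,y)\ge E+\Omega(n^{-2})$.*
- (c) *If $y$ is a filler, then $X(0,G,y)=E$. The minimizer has inner gaps $0,\dots,0,\ln(S_{a+1}/r(y))$.*

*Proof.* Every letter is at most $\alpha$, so $\ell_j\le S_j$ for the $j$-th ad after the wall. Also $r(y_j)\ge r(\alpha)$. For $j\le a$, (16) gives
$$\phi_{y_j}(\ell_j)\ge\int_{S_j}^{r(\alpha)}\Big(\frac\lambda{t(1+y_jt)}-1\Big)dt\ge\phi_\alpha(S_j)+\Omega\Big(\frac{\alpha-y_j}n\Big).$$
Every non-guard has $\alpha-y_j=\Omega(v)$, which proves (a).

In (b), we have $\ell_{a+1}\le1+\alpha S_a\le r(\beta')-\alpha/n$, while $r(y)=r(\beta')+O(v)$. So the last ad has excess $\Omega(n^{-2})$.

In (c), $r(y)=r(\alpha)+O(v)<S_{a+1}$. So the fatigues $S_1,\dots,S_a,r(y)$ are feasible and attain the bound in (a).

The mirror images follow from Lemma 5.1(a). ∎

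### 6.3 From a Pairing to a Schedule

**Lemma 6.3.** *If a valid pairing exists, some schedule has loss at most $L^*+o(\Gamma)$.*

*Proof.* Form a triple (number ad, target ad, number ad) for each target. Use the order
$$\text{wall},\ G,\ \text{filler},\ \text{the }m\text{ triples},\ \text{the other fillers},\ G,\ \text{wall}.$$
We specify the schedule through its fatigues.

At the two ends, use the minimizer in Lemma 6.2(c) and its mirror image. Each has excess $E$. By Lemma 6.2(a), the filler in each has zero excess, so it has $d=0$. By telescoping, the left guards contribute $\ln S_{a+1}$ to $\sum_i\ln(y_i+1/\ell_i)$. The first of the right guards has fatigue $\lambda/S_{a+1}$, so the right guards and the last wall contribute $\ln(S_{a+1}/\lambda)$.

Give all other fillers $d=0$. In each triple, give the first ad $d=d_-$ and make both inner gaps zero. By (14) and (17), the other two ads have $d=d_\circ+O(v^2)$ and $d=d_++O(v^2)$. So the triple has excess $Q+O(v^3)$. Each remaining gap is $2H+O(v)>0$.

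Substituting $\kappa=\lambda(1-c^2)$ and $\bar\kappa=\lambda(1-\bar c^2)$ gives
$$(1-c)(d_-+d_+)+(1-\bar c)d_\circ=-\frac{(1-c\bar c)(p+p')}{\lambda(1+c)(1+\bar c)}=-K(u+u').$$
By (15), (20), and Lemma 4.1, the total gap is $F+O(nv^2)$.

Choose a filler that is not next to a guard, and change its $d$ by $O(nv^2)$ to make the total gap exactly $F$. Its two gaps stay positive, and its excess is $O(n^2v^4)$. By (18), the total excess is now $2E+Q_0+O(nv^3)$. Lemma 4.1 and (19) complete the proof. ∎

### 6.4 From a Schedule to a Pairing

**Lemma 6.4.** *If some schedule has loss at most $L^*+\Gamma/2$, then a valid pairing exists.*

*Proof.* By Lemma 2.1, we may assume that the walls are at the ends. By Lemma 4.1, the total excess is at most
$$2E+Q_0+\Gamma/2=2E+O(nv^2).$$

*Step 1: the ends.* We have $nv^2=o(v/n)$. By Lemma 6.2(a), the guards fill the $a$ positions next to each wall. Call the positions between the two groups of guards the *middle*. By Lemma 6.2(b), the middle neither begins nor ends with a target ad.

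The excess of the middle satisfies
$$X_{\rm mid}\le Q_0+\Gamma/2=O(nv^2).\tag{21}$$
By (13) and convexity, each excess is $\Omega(\min\{d_i^2,1\})$. So $\sum d_i^2=O(nv^2)$ over the middle. In particular, two target ads cannot be adjacent, since (14) would give them the gap $-2H+o(1)<0$.

Thus each neighbor of a target ad is a number ad or a filler. The overlap is $v(1+O(n^{-2}))$ in the first case and $v(2+O(n^{-2}))$ in the second.

*Step 2: a lower bound on the excess.* Give the two gaps at each target ad its multipliers $p$ and $p'$. Both are positive and $\Theta(v)$. Give every other gap the multiplier $0$. Write $p_i$ and $u_i$ for the multiplier and overlap at gap $i$, and put $w_i=c_ip_{i+1}-p_i$.

Completing the square gives
$$\tfrac12\kappa_id_i^2\ge w_id_i-\frac{w_i^2}{2\kappa_i}.$$
We sum this over the middle. At a gap next to a target ad, (14) and $g_i\ge0$ give
$$c_{i-1}d_{i-1}-d_i\ge u_i-O(d_{i-1}^2+d_i^2+v^2).$$
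Therefore
$$\sum_iw_id_i=\sum_ip_i(c_{i-1}d_{i-1}-d_i)\ge2\sum_{\text{targets}}Q-O(nv^3).$$

Call an ad *shared* if both of its neighbors are target ads. Expanding the squares and using (17),
$$\sum_i\frac{w_i^2}{2\kappa_i}=\sum_{\text{targets}}Q-\sum_{i\text{ shared}}\frac{c\,p_ip_{i+1}}\kappa.$$
The errors from (13) and from replacing the coefficients total $O(\sum_i(|d_i|^3+vd_i^2))=O(n^2v^3)$. By (19),
$$X_{\rm mid}\ge\sum_{\text{targets}}Q+\sum_{i\text{ shared}}\frac{c\,p_ip_{i+1}}\kappa-o(\Gamma).\tag{22}$$

*Step 3: reading off the pairing.* Each target contributes at least $Q(v,v)-O(v^2/n^2)$ to (22). A target next to a filler contributes $\Omega(v^2)$ more. A shared ad also contributes $\Omega(v^2)$. However, (19) and (21) give $X_{\rm mid}\le mQ(v,v)+O(v^2/n)$. So neither case occurs.

The neighbors of the target ads are therefore $2m$ distinct number ads, and they define a pairing. By (18), (21), and (22),
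$$\sum_{\text{targets}}(x+x'-z)^2\le\tfrac12+o(1).$$
The left side is a nonnegative integer, so it is zero and the pairing is valid. ∎

### 6.5 Proof of Theorem 3.3

Return to the original time unit. Move each length by $O(n^{-32})$ to a point of $s_-+n^{-32}\mathbb Z$ in $[s_-,s_+]$. Move $F$ by $O(n^{-32})$ to a multiple of $n^{-32}$. By the Lipschitz bound, the optimum changes by $O(n^{-29})$. The deficit remains $O(m)$.

The lengths are $O(\log n)$ and $F=O(n)$, so all numerators and denominators are polynomially bounded. The instance, and $L^*$ to the required accuracy, can be computed in time $\mathrm{poly}(n)$.

By (19), $\Gamma=\Omega(n^{-27})$. Lemmas 6.3 and 6.4 now show that an $n^{-28}$-optimal schedule decides PAIR-SUM: we compare its loss with $L^*+\Gamma/4$.

Start from a 3DM instance with $M$ triples and apply Lemma 6.1, so that $D=O(M)$.

For part 1, take $n$ to be a sufficiently large polynomial in $M$, so that $D\le n^\xi$.

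For part 2, the same choice turns an algorithm with running time $2^{o(D)}\mathrm{poly}(|I|)$ into a $2^{o(M)}$ algorithm for 3DM.

For part 3, fix a small $\xi>0$ and take $n=\lceil2^{\xi M}\rceil$. For large $M$, we have $n\ge\max\{4m,W,n_0\}$ and $D\le\Delta(n)$. A polynomial-time algorithm would then solve 3DM in time $2^{O(\xi M)}$. For sufficiently small $\xi$, this contradicts ETH. ∎

## 7 Implications

**Recovering the instantaneous case.** Suppose all lengths are zero, and let $r=r(1)$. Algorithm 1 gives $\delta^{g_1}=\delta^{g_n}=r$ and $\delta^{g_i}=r/(1+r)$ for the other gaps. This agrees with Theorem 4.11 of [DPKA25]. Their equal interior gaps arise because all interior ads have the same radius.

**Narrow ranges of lengths.** The derivative of $-\log_{1/\delta}(1+\delta^s)$ in $s$ lies in $(0,1/2]$. Hence $0<\theta\le(s_+-s_-)/2$. For example, with $\delta=0.98$ per minute and ads of 15 to 60 seconds, $\theta$ is about 22 seconds.

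**Observation 7.1.** *For unrestricted lengths, let $\tau=F/(n\log_{1/\delta}2)$ be the idle time per gap, measured in half-lives.*

- *If $\tau\ge2\log_2\frac{1+\sqrt5}2\approx1.39$, every order with the two longest ads at the ends has a timing that is globally optimal.*
- *If $\tau\ge1$, the order in Algorithm 1 is optimal. It depends on neither $\delta$ nor $T$.*
- *For every fixed $\tau_0<1$, finding an $n^{-28}$-optimal schedule is strongly NP-hard under the promise $\tau\ge\tau_0$.*

*Proof.* In the first case, the root in Algorithm 1 has $h(1)\ge F/(2n)\ge\ln\frac{1+\sqrt5}2$, so $\mu\ge1$. All radii are then nonnegative, and every such order attains $\Phi-\lambda F$. The other two cases follow from Theorems 3.1 and 3.3. ∎

## 8 Conclusion

For each fixed decay rate and nondegenerate range of lengths, we found the idle time per gap at which near-optimal ad scheduling becomes hard in the worst case. For unrestricted lengths it is one half-life, the same quantity that appears in the analysis of [DPKA25]. Below the threshold, inverse-polynomial accuracy can be reached in time single-exponential in the deficit, and this dependence is optimal under ETH.

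### 8.1 Limitations/Extensions

**Exponentially small error.** For this accuracy, our algorithm is polynomial when $D=O(\log n/\log\log n)$, while the lower bound starts at $D=\omega(\log n)$. We do not know whether the logarithm in the exponent of Theorem 3.2(1) is necessary.

**Coarser accuracy.** The lower bound concerns inverse-polynomial error, and we have not optimized the exponent $28$. It does not rule out approximation within a fixed relative error.

**Constants.** The hidden constants grow as $\theta\to0$. Algorithm 2 is meant to locate the threshold, and we have not tested it experimentally.

**Other fatigue laws.** We assume that every ad leaves the same fatigue, which decays exponentially from the moment the ad ends. The decoupling in Lemma 4.1 uses the exponential law, and our results do not cover other forgetting curves.
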